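\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tx}{\tilde x}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Widening the Network Protects FedAvg from Data Heterogeneity\\ Only by Making Training Lazy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide neural networks are known to make federated averaging (FedAvg) insensitive to data heterogeneity, but the proofs use parameterizations in which widening also suppresses feature learning. We separate the two effects for two-layer ReLU classifiers with width $n$ and output factor $\alpha/n$, and we find a threshold that is sharp up to constants. With $\tau$ local steps of constant normalized size, FedAvg fits the data under every partition if $\alpha\gtrsim\log\tau$. If $\alpha\lesssim\log\tau$ and two balanced, overlapping classes are split among clients by label, the network collapses: after every round, the global model is an affine function of its input. The critical width in the neural tangent scaling is therefore $\Theta(\log^2\tau)$. In the mean-field scaling, once $\tau$ exceeds a constant, no width prevents the collapse. FedAvg can then stay near chance accuracy forever, although centralized training from the same initialization reaches zero test error. The results hold for gradient descent on the hidden layer and for gradient flow on both layers.
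\end{abstract}

\section{Introduction}
In federated learning (FL), clients train a shared model on their own data and a server periodically averages their parameters \citep{mcmahan}. The clients' data usually differ, so their models drift apart between two rounds of communication. The more local steps they take, the less they need to communicate, and the larger this drift can become.

Overparameterization offers a remedy that leaves the algorithm unchanged. Sufficiently wide networks trained by FedAvg fit heterogeneous data \citep{huang,deng,song}. \citet{jian} asked whether width in itself mitigates heterogeneity. They bounded the divergence between local models by $O(n^{-1/2})$ and showed that, to first order in the length of local training, infinite-width FedAvg generalizes like centralized gradient descent (GD).

These analyses concern lazy training, in which the parameters stay near their initial values. Width and laziness are, however, different properties \citep{lazy}. In the mean-field scaling, hidden neurons move by an amount that does not vanish as the network grows \citep{mei,cb18}. Moreover, the existing results give only sufficient conditions. This leaves a basic question: \emph{how much width does FedAvg need under heterogeneity, and is any width enough when the network learns features?}

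We answer it for two-layer ReLU networks with the cross-entropy loss. Write the output factor as $\alpha/n$, so that $\alpha=\sqrt n$ is the neural tangent kernel (NTK) scaling and constant $\alpha$ is the mean-field scaling. Beyond a constant width, the outcome is decided by comparing $\alpha$ with $\log\tau$. Our contributions are the following.
\begin{itemize}
\item \textbf{Collapse at every width.} If $\alpha\lesssim\log\tau$, splitting the data by label makes the global model affine after the first round and after every later round (Theorem~\ref{thm:collapse}). This holds, after a shift and rescaling, for every generic dataset with two equally large classes whose convex hulls overlap.
\item \textbf{A matching guarantee.} If $\alpha\gtrsim\log\tau$, FedAvg reaches zero training error under every partition, with no need to shrink the step size as $\tau$ grows (Theorem~\ref{thm:fit}). The critical width is thus $\Theta(\log^2\tau)$ in the NTK scaling and infinite in the mean-field scaling (Corollary~\ref{cor}).
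\item \textbf{A separation from centralized learning.} In the mean-field scaling, the test errors of FedAvg and centralized training can differ by nearly $1/2$ at all large widths (Theorem~\ref{thm:gen}).
\end{itemize}
We know of no earlier lower bound on the width that FedAvg needs because of heterogeneity.

\section{Related Work}
\paragraph{Data Heterogeneity.}
Classical analyses bound client drift through a measure of gradient dissimilarity and take local steps of size $O(1/\tau)$ \citep{scaffold}. For linear classifiers on separable data, \citet{zhu} showed that Local GD finds the centralized maximum-margin direction, and \citet{crawshaw} proved convergence for every step size and every $\tau$. Label skew is also known to damage representations. \citet{yu} discussed the collapse of embeddings when each client sees one class. \citet{shi} observed a loss of rank and explained it through the local gradient flow of a linear network. Our lower bound concerns a nonlinear network and controls the global model through infinitely many rounds.

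\paragraph{Overparameterized FL.}
\citet{huang} proved linear convergence for two-layer ReLU networks with fixed output signs. They use a width at least quartic in the sample size and local steps of size $O(1/\tau)$. \citet{deng} and \citet{song} treated deeper networks. The work closest to ours is that of \citet{jian}, whose theory uses the squared loss, a lazy scaling and short local training. \citet{suzuki} analyzed feature learning by FedAvg in a specific signal-plus-noise model.

\paragraph{Width and Laziness.}
The scale $\alpha$ comes from \citet{lazy}. In continual learning, \citet{graldi} observed that width reduces forgetting in the NTK scaling but not in the feature-learning scaling. Our theorems establish a federated counterpart of that observation. The proof of Theorem~\ref{thm:fit} adapts the margin and perceptron arguments of \citet{ji}; \citet{crawshaw} use related arguments for linear models. The first round of our collapse resembles the neuron alignment caused by small initialization \citep{maennel}, which can defeat centralized training at any width \citep{boursier}. In our separation, centralized training succeeds and the partition causes the failure.

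\section{Notations and Problem Formulation}
A dataset $\D$ of $N$ samples $(x,y)\in\mathbb R^d\times\{\pm1\}$ is partitioned into $\D_1,\dots,\D_M$. Client $i$ has weight $p_i=|\D_i|/N$, and $\E_i$ denotes the average over $\D_i$. Let $\B$ be the closed unit ball of $\mathbb R^d$. Write $\tx=(1,x)$ and $e_0=(1,0)\in\mathbb R^{d+1}$. Averages over neurons are written $\av{z_j}=\frac1n\sum_{j=1}^n z_j$.

For even $n$ and $1\le\alpha\le\sqrt n$, the network is
\begin{equation}
f(x,\theta)=\frac{\alpha}{n}\sum_{j=1}^n a_j\,\sigma(v_j\cdot\tx),\qquad v_j=(b_j,w_j),\qquad \sigma(h)=\max\{h,0\}.
\end{equation}
Initially $a_j^0=(-1)^j$, $b_j^0=0$, and the $w_j^0$ are independent and uniform on the unit sphere. The local and global losses are
\begin{equation}
\Phi_i(\theta)=\E_i\log\big(1+e^{-yf(x,\theta)}\big),\qquad \Phi=\sum_{i}p_i\Phi_i .
\end{equation}
A sample is misclassified when $yf(x,\theta)\le0$.

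The learning rate is $\eta=\eta_0n/\alpha^2$ with $0<\eta_0\le1$. This normalization keeps the effect of one step on the output of the same order in every scaling. In each round, every client starts from the global model and runs one of two schemes.
\begin{itemize}
\item[(GD)] It takes $\tau$ gradient steps on $v_1,\dots,v_n$, with $\sigma'(0)=0$. The signs $a_j$ are fixed, as in \citet{huang}.
\item[(GF)] It follows the gradient flow $\dot\theta=-\eta\nabla\Phi_i(\theta)$ on all parameters for time $\tau$, as in the analysis of \citet{jian}.
\end{itemize}
In (GF), $\sigma'(0)$ may be any measurable selection from $[0,1]$. This differential inclusion has linear growth and hence global solutions, and our results hold for every solution. The server averages the clients' parameters with weights $p_i$. We denote the global model after $t$ rounds by $\theta^{t\tau}$. Centralized training is the case $M=1$.

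We measure the amount of local training by
\begin{equation}
\Lambda=\log(e+\eta_0\tau).
\end{equation}

\section{Convergence Analysis}
This section determines when FedAvg fits the training data. We use two assumptions.

\begin{assumption}\label{ass:data}
We have $d\ge2$, and every input satisfies $\|x\|<1$. Any $d$ or fewer distinct inputs are linearly independent. Repeated inputs carry the same label.
\end{assumption}

\begin{assumption}\label{ass:skew}
All samples of client $i$ have the same label $y_i$, and the two classes are equally large. The origin is an interior point of the convex hull of each client's inputs.
\end{assumption}

Only the lower bound uses Assumption~\ref{ass:skew}. One class per client is also the partition in the binary experiments of \citet{jian}. Suppose that two equally large classes are in general position and that the interiors of their convex hulls meet. Moving a generic point of the overlap to the origin and rescaling then gives both assumptions, with one client per class.

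All constants in this section depend only on $\D$ and a failure probability $\delta_0\in(0,1)$. Lemma~\ref{lem:init} provides a constant $n_0$ and, for every even $n\ge n_0$, an event $\mathcal E$ for the initialization with probability at least $1-\delta_0$. The following statements hold on $\mathcal E$, simultaneously for all $\alpha$, $\eta_0$ and $\tau$.

\begin{theorem}[Collapse]\label{thm:collapse}
Let Assumptions~\ref{ass:data} and~\ref{ass:skew} hold. Consider \textup{(GD)} with any number of clients, or \textup{(GF)} with two clients. There is a constant $C_*$ such that, if $n\ge n_0$ and $\Lambda\ge C_*\alpha$, then on $\mathcal E$
\begin{equation}
v_j^{t\tau}\cdot\tx>0\qquad\text{for all } t\ge1,\ \text{all } j\le n\ \text{and all } x\in\B .
\end{equation}
Consequently, for every $t\ge1$, the model $f(\cdot,\theta^{t\tau})$ is affine on $\B$ and has nonzero training error.
\end{theorem}

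The last claim holds because the convex hulls of the two classes intersect. The full proof is in Appendices~\ref{app:gd} and~\ref{app:gf}.

\medskip\noindent\textbf{Proof Sketch.}

[\textbf{Step 1}] A client whose inputs surround the origin and share one label reduces any large slope of its predictor. It lowers its loss by raising the intercept (Lemma~\ref{lem:slope}).

[\textbf{Step 2}] In the first round, this client raises its margins to about $\Lambda$. Neurons whose sign matches its label acquire large biases. The other neurons move only until they switch off. The two movements therefore do not cancel, and after averaging every neuron is active on all of $\B$.

[\textbf{Step 3}] Under (GD), neurons may switch off again during later local training. We compare the network with one whose neurons are always active, and show that the mean squared distance between the two never increases. The corrections caused by switching off lie in a cone that only raises preactivations. This turns the bound on the mean into a bound for every neuron.

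[\textbf{Step 4}] Under (GF), each averaging step inflates the weights, so a different argument is needed. After a bounded number of rounds we expand the round map to second order and remove its first-order term by a change of variables. The second-order term points into the cone of active neurons, and the remainders are summable.

\begin{theorem}[Fitting under every partition]\label{thm:fit}
Let Assumption~\ref{ass:data} hold. Consider either scheme and any partition of $\D$. For an integer $T$, put $Q=\log(e+\eta_0\tau T)$. There is a constant $C^*$ such that, if $n\ge n_0$ and
$\min\{\alpha,\,T,\,\eta_0\tau T\}\ge C^*Q$,
then on $\mathcal E$ some $t\in\{1,\dots,T\}$ satisfies
\begin{equation}
\Phi(\theta^{t\tau})\le\frac{1}{2N}\cdot\frac{C^*Q}{\eta_0\tau T}.
\end{equation}
In particular, $\theta^{t\tau}$ has zero training error.
\end{theorem}

Say that FedAvg \emph{fits} $\D$ if $\theta^{t\tau}$ has zero training error for some $t\ge1$.

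\begin{corollary}[Sharp threshold]\label{cor}
Let $\D$ satisfy Assumption~\ref{ass:data}, and let its split into the two classes satisfy Assumption~\ref{ass:skew}. There are constants $0<c_1<C_1$ such that, for either scheme and every even $n\ge n_0$, on $\mathcal E$:
\begin{enumerate}
\item if $\alpha\ge C_1\Lambda$, FedAvg fits $\D$ under every partition;
\item if $\alpha\le c_1\Lambda$, FedAvg does not fit $\D$ under the split into classes.
\end{enumerate}
\end{corollary}
Both results are proved in Appendix~\ref{app:fit}.

\begin{remark}[\textbf{Critical width}]
For $\alpha=n^{s}$ with $0<s\le\frac12$, the threshold lies at $n=\Theta(\Lambda^{1/s})$. In the NTK scaling this is $\Theta(\log^2(e+\eta_0\tau))$. For fixed $\alpha$ and $\eta_0\tau\ge e^{C_*\alpha}$, FedAvg fails at every width $n\ge n_0$. Beyond $n_0$, width enters the threshold only through $\alpha$.
\end{remark}

\begin{remark}[\textbf{The cause of the failure}]
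Fix $\alpha\ge2C_1$. By the first part of Corollary~\ref{cor}, the network fits $\D$ when trained centrally, and also under the label split when $\eta_0\tau\le1$. Its capacity and initialization are therefore adequate. The failure comes from long local training on heterogeneous data.
\end{remark}

\begin{remark}[\textbf{Two meanings of linearity}]
A lazy network is linear in its parameters and can still fit nonlinear labels. A collapsed network is affine in its input and cannot.
\end{remark}

\begin{remark}[\textbf{Gaussian weights}]
The collapse proof for (GD) uses only zero initial biases, $0<\|w_j^0\|\le1$ and Lemma~\ref{lem:init}(a). By homogeneity it covers Gaussian $w_j^0$, with $\alpha$ replaced by $\alpha\max\{1,\max_j\|w_j^0\|\}=O(\alpha\sqrt{\log n})$. For fixed $\alpha$, collapse then occurs with high probability at every width between $n_0$ and $e^{c\Lambda^2}$, which is superpolynomial in $\eta_0\tau$.
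\end{remark}

\section{Generalization Performance}
Theorem~\ref{thm:collapse} describes the global model on the whole unit ball. For any test distribution supported there, FedAvg is therefore no better than the best affine classifier. We now compare this with centralized learning.

\begin{theorem}\label{thm:gen}
For all $\varepsilon,\delta_0\in(0,1)$ there are a distribution on $\mathbb R^2\times\{\pm1\}$ and constants $m,\alpha,n_1,T_1$ with the following property. Let each of two clients draw $m$ independent samples from one of the two classes. For either scheme, every even $n\ge n_1$ and all $\eta_0,\tau$ with $\eta_0\tau\ge T_1$, with probability at least $1-\delta_0$:
\begin{enumerate}
\item FedAvg has test error at least $\frac12-\varepsilon$ after every round $t\ge1$;
\item centralized training on the pooled data, with the same initialization and learning rate, reaches test error $0$ within $\tau$ iterations. Under \textup{(GF)}, its test error is $0$ at every time $t\tau$, $t\ge1$.
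\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:gen}.

\begin{remark}[\textbf{Infinite width does not equate federated and centralized learning}]
Here $\alpha$ and $T_1$ do not depend on $n$, so the gap persists as $n\to\infty$. The equivalence that \citet{jian} obtained in the lazy regime thus does not extend to the mean-field scaling with general local training.
\end{remark}

\section{Conclusion and Future Directions}
For two-layer ReLU classifiers, we determined up to constants when FedAvg withstands arbitrary heterogeneity: the laziness scale $\alpha$ must be at least of order $\log(e+\eta_0\tau)$. Polylogarithmic width achieves this in the NTK scaling. In the mean-field scaling, widening does not move the threshold, and the failure beyond it is permanent.

The collapse theorem concerns one hidden layer, output weights initialized at $\pm1$, and one label per client. Its constants depend on the dataset and are not optimized, so the number of local steps it requires may be large. We do not know whether collapse at all widths persists for deeper networks, for trainable Gaussian output weights, or under partial label skew. It would also be useful to know which drift corrections, such as that of \citet{scaffold}, prevent collapse while preserving feature learning.

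\appendix
\section{Essential Lemmas}
The letters $c,C$ denote positive constants that may change between occurrences. These, and the constants in $O(\cdot)$ and $\asymp$, depend only on $\D$ and $\delta_0$. There are finitely many partitions of $\D$, so dependence on the partition is harmless.

Put $r(q)=1/(1+e^q)$. At the current parameters, abbreviate $r=r(yf(x))$ and $\sigma_j'=\sigma'(v_j\cdot\tx)$. Let $\mu=1-\max_{\D}\|x\|>0$, and let $\mathcal C$ be the convex cone generated by the training vectors $\tx$. Then
\begin{equation}\label{eq:cone}
z\cdot\tx\ge\mu\,(z\cdot e_0)\ge0,\qquad \|z\|\le\sqrt2\,(z\cdot e_0)\qquad\text{for } z\in\mathcal C,\ x\in\B.
\end{equation}
Under Assumption~\ref{ass:skew}, neuron $j$ is \emph{favored} by client $i$ if $a_j^0=y_i$, and \emph{opposed} otherwise. Flipping all labels and all $a_j$ preserves the dynamics, so we may take $y_i=1$ when studying one client.

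\begin{lemma}[\textbf{Initialization}]\label{lem:init}
Under Assumption~\ref{ass:data} there are constants $\gamma\in(0,1]$, $\epsilon_1=\gamma^2/300$, $\zeta\in(0,\epsilon_1]$, $F_0$ and $n_0$, and a measurable map $\psi$ from the unit sphere to the unit ball of $\mathbb R^{d+1}$, with the following property. For even $n\ge n_0$, with probability at least $1-\delta_0$, every $(x,y)\in\D$ satisfies:
\begin{itemize}
\item[(a)] $w_j^0\cdot x>0$ for at least $n/8$ neurons of each sign;
\item[(b)] $y\av{\mathbf 1\{w_j^0\cdot x>0\}\,\psi(w_j^0)\cdot\tx}\ge3\gamma/4$;
\item[(c)] $|w_j^0\cdot x|\le2\zeta$ for at most $\epsilon_1n$ neurons;
\item[(d)] $|f(x,\theta^0)|\le F_0$ for all $\alpha\le\sqrt n$.
\end{itemize}
We call this event $\mathcal E$.
\end{lemma}
\begin{proof}
For distinct inputs, the functions $w\mapsto\mathbf 1\{w\cdot x>0\}\tx$ jump across distinct hyperplanes. They are therefore linearly independent in $L^2$ of the sphere. A suitable linear combination $\psi$, scaled so that $\|\psi\|\le1$, satisfies $y\,\E_w[\mathbf 1\{w\cdot x>0\}\psi(w)\cdot\tx]=\gamma\in(0,1]$ on $\D$. Choose $\zeta$ so that $\Pr(|w\cdot x|\le2\zeta)\le\epsilon_1/2$ for each input. All four claims follow from Hoeffding's inequality and a union bound. For (d), note that $f(x,\theta^0)$ has mean zero.
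\end{proof}

\begin{lemma}[\textbf{Mass of half-spaces}]\label{lem:half}
Under Assumption~\ref{ass:data} there is $\kappa>0$ such that, for all $w\ne0$ and all weights $\lambda_x\ge0$ on the samples,
\[
\sum_{w\cdot x>0}\lambda_x\ \ge\ \kappa\sum_x\lambda_x-\Big\|\sum_x\lambda_xx\Big\|.
\]
\end{lemma}
\begin{proof}
Only finitely many index sets $\{x:w\cdot x>0\}$ occur. By homogeneity and compactness, it suffices to rule out a probability vector with mean zero and no mass on such a set. Such a vector is supported on $w^\perp$. That hyperplane contains at most $d-1$ distinct inputs, and they are linearly independent, so the mean cannot vanish.
\end{proof}

\begin{lemma}[\textbf{A one-class client reduces large slopes}]\label{lem:slope}
Under Assumptions~\ref{ass:data} and~\ref{ass:skew} there are $\epsilon_0\in(0,1)$ and $C_0\ge1/\epsilon_0$ with the following property. Suppose that $|q(x)-\beta_0-\beta\cdot x|\le E$ on $\D_i$ and that $\|\beta\|\ge C_0(1+E+\max\{-\beta_0,0\})$. Then
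\begin{align}
\E_i[r(q)\,\beta\cdot x]&\le-\epsilon_0\|\beta\|\,\E_ir(q),\label{eq:slope}\\
\big\|\beta+s\,\E_i[r(q)x]\big\|^2&\le\|\beta\|^2-s\,\E_ir(q)\qquad\text{for }0\le s\le1.\label{eq:slope2}
\end{align}
\end{lemma}
\begin{proof}
A negative $\beta_0$ can be absorbed into $E$, so assume $\beta_0\ge0$. Let every client's convex hull contain the ball of radius $\kappa'$ about the origin. Put $\epsilon_0=\kappa'/(4N)$ and $\omega=\beta/\|\beta\|$. Some input has $\omega\cdot x\le-\kappa'$. Hence, for $C_0$ large, a minimizer $x_*$ of $q$ on $\D_i$ satisfies $q(x_*)\le\beta_0$ and $\omega\cdot x_*\le-\kappa'/2$. Its weight $r_*=r(q(x_*))$ is the largest one, and $r_*\ge e^{-\beta_0}/2$.

If $\omega\cdot x>\epsilon_0$, then $r(q(x))\le e^{-\beta_0-\epsilon_0\|\beta\|+E}\le\epsilon_0r_*$, again for $C_0$ large. Thus $r(q(x))\,\omega\cdot x\le\epsilon_0r_*$ for every input. Separating the term of $x_*$ gives
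\[
\E_i[r(q)\,\omega\cdot x]\le\epsilon_0r_*-\frac{\kappa'r_*}{2N}=-\epsilon_0r_*,
\]
which implies \eqref{eq:slope}. Expanding the square and using $\epsilon_0\|\beta\|\ge1$ gives \eqref{eq:slope2}.
\end{proof}

\section{Proof of Theorem~\ref{thm:collapse} for (GD)}\label{app:gd}
Put $u_j=\alpha v_j$. Then $\|u_j^0\|=\alpha$, $f(x)=\av{a_j\sigma(u_j\cdot\tx)}$, and a local step is
\begin{equation}\label{eq:gd}
u_j\leftarrow u_j+\eta_0a_j\E_i[y\,r\,\sigma_j'\,\tx].
\end{equation}

\subsection{The First Round}
We show that after the first aggregation
\begin{equation}\label{eq:first}
u_j=\Lambda e_0+O(\alpha)\qquad\text{for every } j.
\end{equation}
Consider a client with label $1$. Let $(R^k,X^k)\in\mathbb R\times\mathbb R^d$ be the sum of $\eta_0\E_i[r\tx]$ over its first $k$ steps. We can write $(R^k,X^k)=\sum_x\lambda_x^k\tx$ with accumulated weights $\lambda_x^k\ge0$. Each increment of $R^k$ is at most $1$.

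By \eqref{eq:gd}, favored neurons move by elements of $\mathcal C$ and opposed neurons by elements of $-\mathcal C$. By \eqref{eq:cone}, an opposed neuron is inactive on all inputs once $u_j\cdot e_0\le-\alpha/\mu$, and then it stops. Opposed neurons therefore remain $O(\alpha)$.

The preactivations of a favored neuron never decrease, so
\begin{equation}\label{eq:own}
u_j^k\cdot e_0\ge\sum_{w_j^0\cdot x>0}\lambda_x^k.
\end{equation}
Call it \emph{saturated} once $u_j\cdot e_0>\alpha/\mu$. Up to and including that moment, $u_j=O(\alpha)$. Afterwards it is active on all inputs and receives exactly the increments of $(R^k,X^k)$.

Let $\nu_k$ be the number of saturated neurons at step $k$, divided by $n$, and put $\beta^k=\sum_{l<k}\nu_l(X^{l+1}-X^l)$. By the preceding description, at step $k$ the output on $\D_i$ is $\beta_0^k+\beta^k\cdot x+O(\alpha)$ for some $\beta_0^k\ge0$. By \eqref{eq:slope2}, $\|\beta^k\|$ cannot increase while it exceeds $C\alpha$. Its increments are at most $1$, so $\beta^k=O(\alpha)$ for all $k$.

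Once $R^k>N\alpha/\mu$, some sample has $\lambda_x^k>\alpha/\mu$. From the first such step $k_0$ onwards, \eqref{eq:own} and Lemma~\ref{lem:init}(a) give $\nu_k\ge1/8$. Since $\nu_k$ is monotone, summation by parts yields
\[
X^k-X^{k_0}=\sum_{k_0\le l<k}\nu_l^{-1}(\beta^{l+1}-\beta^l)=O(\alpha).
\]
Up to step $k_0$ we have $\|X^k\|\le R^k=O(\alpha)$. Thus $X^k=O(\alpha)$ throughout.

Lemma~\ref{lem:half} and \eqref{eq:own} now give $u_j^k\cdot e_0\ge\kappa R^k-O(\alpha)$. Every favored neuron is therefore saturated once $R^k\ge C\alpha$. It follows that, at all steps,
\[
u_j^k=R^ke_0+O(\alpha)\ \text{ for favored } j,\qquad f=R^k/2+O(\alpha)\ \text{ on }\D_i .
\]
Hence $R^{k+1}-R^k=\eta_0e^{-R^k/2+O(\alpha)}$, and so $e^{R^{k+1}/2}-e^{R^k/2}=\eta_0e^{O(\alpha)}$. Summing gives $R^\tau=2\Lambda+O(\alpha)$. Each neuron is favored by clients of total weight $1/2$, which proves \eqref{eq:first}.

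\subsection{An Affine Reference Model}
From the second round on, run FedAvg also on an affine model $\pi\cdot\tx$, where $\pi=(\beta_0,\beta)$ starts at $0$ and a local step is
\[
\pi\leftarrow\pi+\eta_0\E_i[y\,\bar r\,\tx],\qquad \bar r=r(y\,\pi\cdot\tx).
\]
Put $B=2C_0+4$. We claim that, if $\Lambda$ exceeds a constant, then
\begin{equation}\label{eq:ref}
\|\pi\|\le B\ \text{ after every aggregation},\qquad \sup_{x\in\B}|\pi\cdot\tx|\le\Lambda+O(1)\ \text{ at every local step}.
\end{equation}

Suppose that a round starts with $\|\pi\|\le B$, and take a client with label $1$. Each step increases $\beta_0$ by $\eta_0\E_i\bar r\le1$. In particular $\beta_0\ge-B$, so \eqref{eq:slope2} keeps $\|\beta\|\le C_0(1+B)+1$.

Once $\beta_0\ge0$, inequality \eqref{eq:slope2} shows that, whenever $\|\beta\|\ge C_0$, a step lowers $\|\beta\|^2$ by at least as much as it raises $\beta_0$. There is thus a constant $B'$ such that $\|\beta\|\le C_0+1$ whenever $\beta_0\ge B'$. While $\beta_0<B'$, the weight $\bar r$ is bounded below, so this level is reached in $O(1/\eta_0)$ steps.

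Each later step increases $e^{\beta_0}$ by an amount between $\frac12\eta_0e^{-C_0-1}$ and $2\eta_0e^{C_0+1}$. For large $\Lambda$, the client therefore ends with $|\beta_0-\Lambda|\le C_0+3$. In general, client $i$ ends with $\|\pi-y_i\Lambda e_0\|\le B$. Since $\sum_ip_iy_i=0$, the average has norm at most $B$, and \eqref{eq:ref} follows by induction.

Choose $\bar\Lambda=\Lambda+O(1)$ so that the reference neurons
\[
\bar u_j=\bar\Lambda e_0+a_j\pi
\]
satisfy $\bar u_j\cdot\tx\ge2$ on $\B$ at all steps. Since $\av{a_j}=0$, we have $\av{a_j\bar u_j}=\pi$.

\subsection{All Later Rounds}
Let $D_j=u_j-\bar u_j$. By \eqref{eq:first}, its value $D_j^1$ after the first round satisfies $\max_j\|D_j^1\|=O(\alpha)$. For $C_*$ large, all neurons are active on $\B$ at that time. Suppose that this has held after every aggregation so far. We prove it for the next one.

During each of these rounds, favored neurons stay active by \eqref{eq:cone}. Thus $\chi_j=1-\sigma_j'$ vanishes unless $ya_j=-1$. A local step changes $D_j$ by
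\begin{equation}\label{eq:diff}
\Delta_j=a_j\xi+z_j,\qquad \xi=\eta_0\E_i[y(r-\bar r)\tx],\qquad z_j=\eta_0\E_i[r\chi_j\tx]\in\mathcal C.
\end{equation}
Put $k(x)=-\av{\chi_ju_j\cdot\tx}\ge0$. Then
\[
y\av{a_jD_j\cdot\tx}=yf-y\,\pi\cdot\tx+k,\qquad \av{\chi_jD_j\cdot\tx}\le-k-2\av{\chi_j}.
\]
The function $r(\cdot)$ is decreasing and $\frac14$-Lipschitz. Therefore
\begin{align*}
\av{D_j\cdot\Delta_j}&\le\eta_0\E_i\big[(r-\bar r)(yf-y\,\pi\cdot\tx)-\bar rk-2r\av{\chi_j}\big]
\le-\eta_0\E_i\big[4(r-\bar r)^2+2r\av{\chi_j}\big],\\
\av{\|\Delta_j\|^2}&\le4\eta_0^2\,\E_i\big[(r-\bar r)^2+r\av{\chi_j}\big].
\end{align*}
As $\eta_0\le1$, a local step does not increase $\av{\|D_j\|^2}$. By convexity, the bound survives aggregation. Hence $\av{\|D_j\|^2}=O(\alpha^2)$ after the next aggregation, with a constant independent of the round.

By \eqref{eq:diff}, at that time
\[
D_j=D_j^1+a_j\Xi+Z_j
\]
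for a common vector $\Xi$ and some $Z_j\in\mathcal C$. Averaging over $j$ eliminates $\Xi$ and gives $\av{Z_j}=O(\alpha)$. By \eqref{eq:cone}, this implies $\av{\|Z_j\|}=O(\alpha)$. Multiplying by $a_j$ and averaging then gives $\Xi=O(\alpha)$. Finally, $Z_j\cdot\tx\ge0$, so for every $j$ and every $x\in\B$,
\[
u_j\cdot\tx\ge\big(\bar\Lambda e_0+a_j\pi+D_j^1+a_j\Xi\big)\cdot\tx\ge\Lambda-C\alpha.
\]
This is positive when $C_*>C$, which completes the induction.\qed

\section{Proof of Theorem~\ref{thm:collapse} for (GF)}\label{app:gf}
If no constant $C_*$ worked, there would be a sequence of counterexamples, with initializations in $\mathcal E$, along which
\[
L=\alpha^{-1}\log(\eta_0\tau)\to\infty.
\]
We show that the conclusion holds far enough along any sequence with $L\to\infty$. The symbol $o(\cdot)$ refers to this sequence and is uniform in $j$.

Write $F=f/\alpha$ and $\theta_j=(a_j,v_j)$. In each local flow we use a clock $R$ that starts at $0$ and advances at rate $\eta_0\E_i[r]/\alpha$. Except in $\sigma_j'$, a prime denotes $d/dR$. With $\E_r[\,\cdot\,]=\E_i[r\,\cdot\,]/\E_i[r]$, the flow of the client with label $y$ is
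\begin{equation}\label{eq:flow}
v_j'=ya_j\E_r[\sigma_j'\tx],\qquad a_j'=y\,\E_r[\sigma(v_j\cdot\tx)].
\end{equation}
It conserves $a_j^2-\|v_j\|^2$ \citep{du}. Also $\|\theta_j'\|\le\sqrt2\|\theta_j\|$, so $\theta_j$ cannot reach $0$. The convex cone $\Gamma=\{(a,v):a\ge\|v\|\}$ is preserved by averaging. Therefore
\begin{equation}\label{eq:lorentz}
a_j^0\theta_j\in\Gamma\setminus\{0\}\qquad\text{at all times}.
\end{equation}

\subsection{The First Round}
We show that there are numbers $m_j$ such that, after the first aggregation,
\begin{equation}\label{eq:first2}
\theta_j=m_j(a_j^0,e_0)+o(\sqrt L),\qquad m_j\asymp\sqrt L,\qquad \frac1n\sum_{a_j^0=y}m_j^2=\frac L4+o(L)\quad(y=\pm1).
\end{equation}
Take $y=1$. In this round $|a_j|=\|v_j\|$. Opposed neurons have $|a_j|\le1$. For favored neurons, $a_j\ge1$ is nondecreasing, and \eqref{eq:cone} gives
\[
b_j\ge\int_0^R\E_r\mathbf 1\{w_j^0\cdot x>0\},\qquad v_j\cdot\tx\ge\mu b_j-1,\qquad a_j\le1+\sqrt2b_j.
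\]
Call a favored neuron saturated once $b_j\ge2/\mu$. Before then, $\theta_j=O(1)$. Afterwards it is active on all inputs and $\mu a_j/4\le a_j'\le\sqrt2a_j$.

Let $(\beta_0,\beta)=\frac1n\sum_{\rm favored}a_jv_j$, so that $\beta_0\ge0$. Since all neurons other than the saturated ones are bounded,
\[
F=\beta_0+\beta\cdot x+O(1),\qquad \tfrac12\av{\|w_j\|^2}'=\E_r[\beta\cdot x]+O(1).
\]
Lemma~\ref{lem:slope}, applied to $q=\alpha F$, shows that $\E_r[\beta\cdot x]\le0$ unless $\beta=O(1)$. Hence $\av{\|w_j\|^2}=O(1+R)$.

By time $R_0=2N/\mu$, some sample has accumulated weight at least $2/\mu$. By Lemma~\ref{lem:init}(a), a set $J$ of at least $n/8$ neurons is then saturated. Let $a_J,w_J$ be averages over $J$, and let $X(R)=\int_0^R\E_r[x]$. For $R\ge R_0$,
\[
w_J'=a_JX',\qquad \|w_J\|=O(\sqrt{1+R}),\qquad a_J\ge e^{\mu(R-R_0)/4},\qquad 0\le a_J'\le\sqrt2a_J.
\]
Integrating $X'=w_J'/a_J$ by parts gives
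\begin{equation}\label{eq:X}
\|X(R_2)-X(R_1)\|=O(e^{-cR_1})\qquad\text{for }R_0\le R_1\le R_2.
\end{equation}
In particular $X=O(1)$. By Lemma~\ref{lem:half}, every favored neuron has $b_j\ge\kappa R-O(1)$, so all of them are saturated from a bounded time onwards.

Now integrate $w_j'=a_jX'$ by parts over $[R/2,R]$, using \eqref{eq:X} and the monotonicity of $a_j$. For $R$ above a constant,
\[
\|w_j(R)\|\le a_j(R/2)+Ce^{-cR}a_j(R)=O\big(e^{-cR}a_j(R)\big).
\]
Thus every favored neuron satisfies $v_j=a_j(e_0+O(e^{-cR}))$; for bounded $R$ this is trivial. By \eqref{eq:flow}, $(\log a_j)'=1+O(e^{-cR})$, so $a_j\asymp e^R$.

Put $P=\frac1n\sum_{\rm favored}a_j^2\asymp e^{2R}$. Then $F=P+O(P^{1-c})$ on the data. The final clock value $R_*$ is therefore subject to
\[
\eta_0\tau=\alpha\int_0^{R_*}\frac{dR}{\E_ir}=\alpha\int_0^{R_*}e^{\alpha(P+O(P^{1-c}))}\,dR.
\]
Write $P_*=P(R_*)$. Bounding the integrand from above gives $L\le P_*+O(P_*^{1-c})$, so $P_*\to\infty$. On the last interval of length $1/P_*$ we have $P=P_*-O(1)$. Keeping only that interval gives $L\ge P_*-O(P_*^{1-c})$. Hence $P_*=L+o(L)$.

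Each neuron is favored by one client and stays bounded on the other. This proves \eqref{eq:first2}, with $m_j$ equal to half the final value of $|a_j|$ on the favoring client.

\subsection{One Round with All Neurons Active}
Let $\epsilon=\epsilon_0/4$ and $\varphi(b,w)=\epsilon b-\|w\|$. This function is Lipschitz, positively homogeneous and superadditive. Call a state \emph{aligned} if $\varphi(v_j)>0$ for every $j$. In an aligned state all neurons are active on $\B$, and an average of aligned states is aligned. We will prove that every local and global state from the first aggregation onwards is aligned.

In an aligned state, define
\[
\pi=(\beta_0,\beta)=\av{a_jv_j},\qquad K=\av{a_j^2},\qquad H=KI+\av{v_jv_j^\top}.
\]
Then $F=\pi\cdot\tx$. By \eqref{eq:lorentz}, $\av{\|v_j\|^2}\le K$, so $KI\preceq H\preceq2KI$. With $G(R)=y\int_0^R\E_r[\tx]$, the flow becomes
\begin{equation}\label{eq:linear}
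v_j'=a_jG',\qquad a_j'=v_j\cdot G',\qquad \pi'=HG',\qquad K'=2y\,\E_r[F].
\end{equation}
In particular, all neurons are moved by the same linear map. Let $\pi_t,K_t$ be the values after $t$ rounds, and put
\[
L_t=\alpha^{-1}\log(\eta_0\tau K_t),\qquad \rho_t=L_t/K_t.
\]

\begin{lemma}\label{lem:round}
There is a constant $\delta_1>0$ such that the following holds for large $L$, uniformly in $t$. Suppose that the global state is aligned, $K_t\ge L/4$ and $\|\pi_t\|\le\delta_1L_t$. As long as the next local flow of the client with label $y$ stays aligned, $y\beta_0$ increases, $R=O(\rho_t)$ and $\|\beta\|=O(1+\|\pi_t\|)$. If it stays aligned throughout, it ends with $\pi=yL_te_0+O(1)$.
\end{lemma}
\begin{proof}
Take $y=1$, and note that $L\le L_t\le5K_t$. By \eqref{eq:linear} and alignment,
\[
K\le\beta_0'\le3K,\qquad \|\beta'-K\E_r[x]\|\le\sqrt2\,\epsilon K.
\]
Lemma~\ref{lem:slope} with $q=\alpha F$ therefore gives
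\begin{equation}\label{eq:relax}
\|\beta\|'\le-\frac{\epsilon_0}{2}K\le-\frac{\epsilon_0}{6}\beta_0'\qquad\text{whenever }\|\beta\|\ge C_0\big(\alpha^{-1}+\max\{-\beta_0,0\}\big).
\end{equation}
Thus $\|\beta\|\le B:=C_0(1+\|\pi_t\|)\le2C_0\delta_1L_t$.

Consider the initial stretch on which $\beta_0\le2L_t$. For small $\delta_1$ we have $-2B\le F\le3L_t$ there, so $-8B\beta_0'\le(K^2)'\le12L_t\beta_0'$. Integration gives
\[
K_t^2-24BL_t\le K^2\le K_t^2+36L_t^2.
\]
For small $\delta_1$ it follows that $K\asymp K_t$, and hence $R=O(\rho_t)$.

Let $s$ be $\eta_0$ times the elapsed local time, so that $ds\asymp\alpha\,d\beta_0/(K_t\E_ir)$. The flow ends at $s=\eta_0\tau=e^{\alpha L_t}/K_t$. While $\beta_0\le L_t/2$ we have $F\le3L_t/4$, so this phase uses only $s=O(\alpha L_te^{3\alpha L_t/4}/K_t)=o(\eta_0\tau)$. By \eqref{eq:relax}, for small $\delta_1$, we have $\|\beta\|\le C_0/\alpha$ from the end of this phase onwards. Then $ds\asymp d(e^{\alpha\beta_0})/K_t$. The flow therefore ends with $\beta_0=L_t+O(1/\alpha)$, and never leaves the stretch considered.
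\end{proof}

\subsection{Boundedly Many Rounds}
Define numbers $\omega_t,R_t$ by
\[
\omega_1=1,\qquad \omega_t^2\sinh(2R_t)=2,\qquad \omega_{t+1}=\omega_t\cosh R_t.
\]
If $\omega_t$ were bounded, $R_t$ would be bounded below and $\omega_t$ would grow geometrically. Hence $\omega_t\to\infty$. We claim that for each fixed $t\ge1$ and large $L$, all states from the first aggregation to the $t$-th are aligned, and that after $t$ rounds
\begin{equation}\label{eq:finite}
\theta_j=\omega_tm_j(a_j^0,e_0)+o(\sqrt L).
\end{equation}

The case $t=1$ is \eqref{eq:first2}. Given \eqref{eq:finite}, we have
\begin{equation}\label{eq:finite2}
K_t=\tfrac12\omega_t^2L+o(L),\qquad \pi_t=o(L),\qquad L_t=L+o(L).
\end{equation}
While the next local flow is aligned, Lemma~\ref{lem:round} gives $R=O(1)$ and $\beta=o(L)$. Since $\av{\|w_j\|^2}'=2y\E_r[\beta\cdot x]$, the mean $\av{\|w_j\|^2}$ remains $o(L)$.

All neurons are moved by one linear map of bounded norm. By \eqref{eq:finite}, at each time there are therefore two vectors $z_{1},z_{-1}$ with $w_j=m_jz_{a_j^0}+o(\sqrt L)$. Since $m_j\asymp\sqrt L$, the bound on the mean forces $z_{\pm1}=o(1)$. Thus $\max_j\|w_j\|=o(\sqrt L)$.

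Now \eqref{eq:linear} reads $b_j'=ya_j$ and $a_j'=yb_j+o(\sqrt L)$, so
\[
\theta_j=\omega_tm_je^{ya_j^0R}(a_j^0,e_0)+o(\sqrt L).
\]
This keeps $\varphi(v_j)\ge c\sqrt L$, so the flow stays aligned. It also gives $y\beta_0=\frac12\omega_t^2L\sinh(2R)+o(L)$. By Lemma~\ref{lem:round}, both clients end at $R=R_t+o(1)$. Averaging proves \eqref{eq:finite} for $t+1$.

We also need a bound that is uniform in $t$. By \eqref{eq:first2}, after the first round $\av{a_k^0\theta_k}$ lies in $\Gamma$ at distance at least $c\sqrt L$ from its boundary. Hence $C\av{a_k^0\theta_k}-a_j^0\theta_j\in\Gamma$ for every $j$. Each aligned round applies to all neurons one linear map that sends $\Gamma$ into itself, so this inclusion persists. Its first coordinate shows that, as long as all rounds have been aligned,
\begin{equation}\label{eq:sup}
\|v_j\|\le|a_j|\le C\av{|a_k|}\le C\sqrt{K_t}\qquad\text{after round } t.
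\end{equation}

\subsection{All Later Rounds}
In a global state, define the corrected neurons and the scale
\[
\hat v_j=v_j-a_jH^{-1}\pi,\qquad h_t=\rho_t\sqrt{K_t}=L_t/\sqrt{K_t}.
\]
We will choose a large constant $C_2$ and then a small constant $\delta\le\delta_1$. All other constants below are independent of $C_2$, $\delta$ and $t$. The induction hypothesis is that all states since the first aggregation have been aligned, that $K_t\ge L/4$, and that
\begin{equation}\label{eq:hyp}
\rho_t\le\delta,\qquad \|\pi_t\|\le\delta L_t,\qquad \varphi(\hat v_j)\ge C_2h_t\quad\text{for all } j.
\end{equation}

\paragraph{Base case.} Fix $t_0$ with $2/\omega_{t_0}^2<\delta$. For large $L$, the first two inequalities hold at $t_0$ by \eqref{eq:finite2}. By \eqref{eq:finite}, $\varphi(\hat v_j)\ge(c-C\delta)\sqrt{K_{t_0}}$, while $h_{t_0}\le\delta\sqrt{K_{t_0}}$. The third inequality follows for small $\delta$. We also take $L\ge1/\delta$.

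\paragraph{The next round is aligned.} Assume the hypothesis at $t$, and drop the index $t$. While a local flow is aligned, Lemma~\ref{lem:round} shows that $G$ has total variation $O(\rho)$. By \eqref{eq:sup}, the moving vector $v_j(R)$ stays within $O(h)$ of $\hat v_j$. Thus $\varphi(v_j(R))\ge(C_2-C)h>0$ for $C_2$ large, and both flows stay aligned throughout.

\paragraph{Expansion of a local flow.} Put $A(R)=\int_0^RG'G^\top$. Iterating the integral form of \eqref{eq:linear} gives
\begin{equation}\label{eq:picard}
\begin{aligned}
v_j(R)&=v_j+a_jG+Av_j+O(\rho^3\sqrt K),\\
a_j(R)&=a_j+G\cdot v_j+\tfrac12\|G\|^2a_j+O(\rho^3\sqrt K).
\end{aligned}
\end{equation}
Multiply the two lines and average over $j$. All second-order terms are linear in $\pi$, and $\|\pi\|\le\delta\rho K$. Hence
\begin{equation}\label{eq:piloc}
\pi(R)=\pi+HG+O(\rho^3K).
\end{equation}
Set $g=L_tH^{-1}e_0$, so that $\|g\|\asymp\rho$, and set $\xi(R)=(\beta_0(R)-\beta_0)/L_t$. By Lemma~\ref{lem:round}, $\xi$ runs monotonically from $0$ to $y+O(\delta)$, and $\beta(R)=O(\delta L_t)$. Therefore \eqref{eq:piloc} gives $G=\xi g+O(\delta\rho)$ along the whole flow. Integration by parts gives $\int\xi\,dG=\frac12g+O(\delta\rho)$. At the end of either flow we thus have
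\begin{equation}\label{eq:second}
A=\tfrac12gg^\top+O(\delta\rho^2),\qquad \|G\|^2=\|g\|^2+O(\delta\rho^2).
\end{equation}

\paragraph{The aggregation.} Let a superscript $+$ denote values after the next aggregation. Let $\bar G=O(\rho)$ be the average of the two final values of $G$. Averaging \eqref{eq:picard} over the clients and forming the products as before, we obtain
\begin{align}
\pi^+&=\pi+H\bar G+O(\rho^3K),\qquad H^+=H+O(\rho^2K),\label{eq:agg}\\
K^+&=K+2\bar G\cdot\pi+\|g\|^2K+\av{(\bar G\cdot v_j)^2}+O(\delta\rho^2K)\ge(1+c\rho^2)K.\label{eq:inflate}
\end{align}
For $H^+$ and $K^+$ we used that their first-order terms are $O(\|\bar G\|\|\pi\|)=O(\delta\rho^2K)$.

As functions of $K$, the quantity $L_t$ is increasing, $\rho_t$ is decreasing, and $d\log h_t/d\log K\le-1/4$. Thus \eqref{eq:inflate} yields
\begin{equation}\label{eq:h}
L_{t+1}\ge L_t,\qquad \rho_{t+1}\le\delta,\qquad h_{t+1}\le(1-c\rho^2)h.
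\end{equation}
By \eqref{eq:piloc} and \eqref{eq:agg}, $\pi^+$ is the average of the two final local values of $\pi$, up to $O(\rho^3K)$. Lemma~\ref{lem:round} then gives
\[
\|\pi^+\|\le C(1+\delta^2L_t)\le\delta L_t\le\delta L_{t+1}
\]
for small $\delta$ and large $L$. Only the third inequality in \eqref{eq:hyp} remains.

\paragraph{The corrected neurons move into the cone.} The vector $(H^+)^{-1}\pi^+$ is $O(\delta\rho)$, and by \eqref{eq:agg} it equals $H^{-1}\pi+\bar G+O(\rho^3)$. In $\hat v_j^+=v_j^+-a_j^+(H^+)^{-1}\pi^+$, the first-order terms $a_j\bar G$ therefore cancel. From \eqref{eq:picard} and \eqref{eq:second} we get
\begin{equation}\label{eq:normal}
\hat v_j^+=\hat v_j+\tfrac12(g\cdot v_j)\,g+O(\delta\rho^2\|v_j\|)+O(\rho^2h).
\end{equation}
Write $g=(g_0,g_x)$. We have $g_0>0$ because $H$ is positive definite. The last $d$ rows of $Hg=L_te_0$ read
\[
\big(KI+\av{w_jw_j^\top}\big)g_x=-g_0\av{b_jw_j}.
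\]
Alignment gives $b_j\|w_j\|\le\frac{\epsilon}{1+\epsilon^2}\|v_j\|^2$, and $\av{\|v_j\|^2}\le K$. Hence
\[
\|g_x\|\le\frac{\epsilon}{1+\epsilon^2}\,g_0.
\]
So $g$ lies strictly inside the cone $\{\varphi>0\}$: we have $\varphi(g)\ge c\rho$ and $g\cdot v_j\ge c\rho\|v_j\|$. Applying superadditivity to \eqref{eq:normal}, for small $\delta$,
\[
\varphi(\hat v_j^+)\ge\varphi(\hat v_j)+(c-C\delta)\rho^2\|v_j\|-C\rho^2h\ge(C_2-C\rho^2)h.
\]
By \eqref{eq:h}, the right side is at least $C_2h_{t+1}$ when $C_2$ is a sufficiently large constant.

This closes the induction. The requirements on $L$ do not depend on $t\ge t_0$. Far enough along the sequence, every global state with $t\ge1$ is therefore aligned, as required.\qed

\section{Proof of Theorem~\ref{thm:fit} and Corollary~\ref{cor}}\label{app:fit}
Put $u_j=\alpha v_j$ again. Scheme (GD) is \eqref{eq:gd}, and scheme (GF) is
\[
\dot u_j=\eta_0a_j\E_i[y\,r\,\sigma_j'\tx],\qquad \dot a_j=\eta_0\alpha^{-2}\E_i[y\,r\,\sigma(u_j\cdot\tx)].
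\]
Attach to each local or global state a number $S$. It starts at $0$, grows by $\eta_0\E_ir$ per local step or unit of time, and is averaged together with the parameters. Put
\[
\bar S=32(Q+F_0+3)/\gamma^2.
\]
For $C^*$ large, the hypothesis gives $3\bar S\le\zeta\alpha$ and $T\ge N\bar S$.

\subsection{Bounding the Total Movement}
We claim that $S\le\bar S$ throughout the first $T+1$ rounds. Consider a state all of whose predecessors satisfy this bound. By the update rules and induction (or continuity), those predecessors satisfy
\[
\|u_j-u_j^0\|\le3S\le\zeta\alpha,\qquad |a_j-a_j^0|\le3S/\alpha\le\zeta.
\]
By Lemma~\ref{lem:init}(c), for each input at most $\epsilon_1n$ neurons then have $\sigma_j'\ne\mathbf 1\{w_j^0\cdot x>0\}$.

Let $\psi_j=a_j^0\psi(w_j^0)$. Lemma~\ref{lem:init}(b) gives
\[
y\av{a_j\sigma_j'\psi_j\cdot\tx}\ge3\gamma/4-\sqrt2(\epsilon_1+\zeta)\ge\gamma/2.
\]
Thus the affine quantity $\av{(u_j-u_j^0)\cdot\psi_j}$ grows at least $\gamma/2$ times as fast as $S$. By Cauchy--Schwarz,
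\begin{equation}\label{eq:Vlow}
V:=\av{\|u_j-u_j^0\|^2+\alpha^2(a_j-a_j^0)^2}\ge\gamma^2S^2/4.
\end{equation}

For an upper bound, write $k_j=u_j\cdot\tx$. The first-order change of $V$ is $2\eta_0\E_i[y\,r\,W]$, where
\begin{align*}
W&=\av{a_j\sigma_j'(k_j-k_j^0)+(a_j-a_j^0)\sigma(k_j)}\\
&=f(x,\theta)-f(x,\theta^0)+\av{a_j^0(\sigma(k_j^0)-\sigma_j'k_j^0)}+\av{(a_j-a_j^0)\sigma_j'(k_j-k_j^0)}.
\end{align*}
In the first of the last two averages, only neurons whose activation has changed contribute, and for them $|k_j^0|\le|k_j-k_j^0|\le3\sqrt2\bar S$. The two averages are therefore at most $3\sqrt2(\epsilon_1+\zeta)\bar S\le9\epsilon_1\bar S$ in total absolute value.

Under (GD), the second-order change of $V$ is at most $2(\eta_0\E_ir)^2\le2\eta_0\E_ir$. Also, $r(q)q\le r(q)Q+e^{-Q}$ for every real $q$. Summing the changes, and using the convexity of $V$ at each aggregation, gives
\[
V\le2S(Q+F_0+1+9\epsilon_1\bar S)+2\eta_0\tau(T+1)e^{-Q}.
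\]
The last term is at most $4$. Comparing with \eqref{eq:Vlow}, either $S\le1$ or
\[
S\le\frac{8(Q+F_0+3)}{\gamma^2}+\frac{72\epsilon_1}{\gamma^2}\bar S\le\frac{\bar S}{2}.
\]
The claim follows by induction for (GD) and by continuity for (GF).

\subsection{Finding a Round with Small Loss}
For some $t\in\{1,\dots,T\}$, the round starting at $\theta^{t\tau}$ increases $S$ by at most $\bar S/T$. Let $s_i$ be the increase on client $i$ in that round. Since $\sum_ip_is_i\le\bar S/T\le1/N$ and $p_i\ge1/N$, each $s_i$ is at most $1$.

During this round, each $u_j$ therefore moves by at most $3$ and each $a_j$ by at most $3/\alpha$. The outputs change by at most $12\sqrt2<17$. As $\log r(\cdot)$ is $1$-Lipschitz,
$s_i\ge e^{-17}\eta_0\tau\,\E_ir(yf(x,\theta^{t\tau}))$. Hence, for $C^*$ large,
\[
\frac1N\sum_{(x,y)\in\D}r\big(yf(x,\theta^{t\tau})\big)\le\frac{e^{17}\bar S}{\eta_0\tau T}\le\frac1{4N}\cdot\frac{C^*Q}{\eta_0\tau T}\le\frac1{4N}.
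\]
Every sample thus has $r\le1/4$. It is correctly classified, and its loss is $-\log(1-r)\le2r$. This proves Theorem~\ref{thm:fit}.\qed

\subsection{The Threshold}
The second part of Corollary~\ref{cor} is Theorem~\ref{thm:collapse} with $c_1=1/C_*$. For the first part, take a constant $C_3\ge1$ and
\begin{equation}\label{eq:T}
T=\big\lceil C_3\Lambda\max\{1,(\eta_0\tau)^{-1}\}\big\rceil.
\end{equation}
Then $\min\{T,\eta_0\tau T\}\ge C_3\Lambda$ and $Q\le\Lambda+\log(2C_3\Lambda)\le(2+\log(2C_3))\Lambda$. Choose $C_3$ with $C_3\ge C^*(2+\log(2C_3))$. Theorem~\ref{thm:fit} then applies whenever $\alpha\ge C_3\Lambda$, so we may take $C_1=C_3$.\qed

\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}
Choose $k\ge3$ with $1/(2k)\le\varepsilon$. Place $2k$ equally spaced points with alternating labels on the circle of radius $1/2$. Move them slightly along the circle so that no two are antipodal and the origin stays interior to the convex hull of each class. Take the uniform distribution on these labeled points.

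Choose $m$ so that, with probability at least $1-\delta_0/2$, the two samples together contain every point. Only finitely many such datasets exist, and each satisfies Assumptions~\ref{ass:data} and~\ref{ass:skew}. Take the largest of their constants, with failure probability $\delta_0/2$. Set $\alpha=2C_1$ and $n_1=\max\{n_0,\alpha^2\}$.

If $T_1\ge e^{C_*\alpha}$, Theorem~\ref{thm:collapse} makes the global model affine on $\B$ after every round. An affine function is positive on an arc of the circle, and in any arc the positive points outnumber the negative ones by at most one. At most $k+1$ of the $2k$ points are therefore classified correctly. The test error is at least $\frac12-\frac1{2k}$.

For centralized training, apply Theorem~\ref{thm:fit} with one client and one local step (or one unit of time) per round. In that case $\Lambda<2$, and \eqref{eq:T} shows that the loss is at most $1/(2N)$ at some iteration no later than $3C_1/\eta_0$. This is at most $\tau$ if $T_1\ge3C_1$. A loss below $(\log2)/N$ means that all training points are classified correctly, and these include the whole support of the distribution. The test error is thus $0$.

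Finally, under (GF) the centralized loss is nonincreasing. Indeed, the derivative of an absolutely continuous preactivation vanishes almost everywhere on its zero set, so the chain rule holds for any choice of $\sigma'(0)$ and gives $\dot\Phi=-\|\dot\theta\|^2/\eta$. The test error therefore remains $0$ at all later times.\qed

\end{document}
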